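# Improved Call Admission Control for Advance Reservations in Stars and Networks with Short Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general call admission (GCA), each call offers alternative reservations of bandwidth along a path during a time interval. At most one alternative per call may be accepted, and the total profit is to be maximized. For stars with arbitrary edge capacities, Erlebach obtained approximation ratio $O(\log R)$, where $R$ is the ratio of the largest to the smallest capacity. Adamy et al. improved this to 24, and to 18 without alternatives. We give a deterministic algorithm with ratio 14.25, and 11.5 without alternatives. With alternatives, the linear program used in the analysis has integrality gap at least 8. For arbitrary networks in which every alternative has a prescribed path of at most $k$ edges, the method gives ratio $O(k^2)$. This order is optimal: unless NP ⊆ BPP, the problem is hard to approximate within $\Omega(k^2)$ for every sufficiently large constant $k$, even without alternatives.

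## 1 Introduction

We study off-line admission control for bandwidth reservations that are booked in advance. A provider receives a collection of calls, each listing several acceptable ways of being served, and must select a profitable set that the network can carry at all times.

Erlebach [Erl02] formulated this problem and asked whether a constant ratio is achievable in stars with arbitrary capacities. Adamy, Erlebach, Mitsche, Schurr, Speckmann and Welzl [AEM+04] showed that it is. The difficulty is that a request can be negligible on one edge and fill another. While it is active, it excludes every request that needs the whole of the first edge, although it uses almost none of that edge's capacity.

In this paper we reduce the loss caused by this effect in stars. We also determine, up to a constant factor, how the best approximation ratio grows with the length of prescribed paths.

### 1.1 Preliminaries and Problem Definitions

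A network is an undirected graph $G=(V,E)$ with capacities $B(e)>0$. A *call* is a set of *call instances*, also called alternatives, and $I$ is the set of all call instances. Instance $i$ has a path $\mathrm{path}(i)$, a bandwidth $b_i>0$, an integer starting time $t_i$, an integer duration $d_i\ge1$, and a profit $p_i>0$. All numbers are rational. The instance is *active* at time $t$ if $t_i\le t<t_i+d_i$. We write $I(e,t)$ for the set of instances that use $e$ and are active at $t$.

A set $A\subseteq I$ is *feasible* if it contains at most one instance of each call and
$$\sum_{i\in A\cap I(e,t)} b_i\le B(e)\qquad\text{for all } e,t.$$
The goal is to maximize $p(A)=\sum_{i\in A}p_i$, and OPT denotes the maximum. A $\rho$-approximation algorithm finds a feasible set of profit at least $\mathrm{OPT}/\rho$ in polynomial time.

We write *$k$-GCA* for the problem in which the paths are part of the input and have at most $k$ edges. In a tree the endpoints determine the path. Thus GCA in stars is a special case of 2-GCA, and GCA in trees of diameter $k$ is a special case of $k$-GCA. An input is *without alternatives* if every call has one instance.

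We delete all instances that are infeasible on their own. An instance $i$ is *wide* on $e\in\mathrm{path}(i)$ if $b_i>B(e)/2$, and *narrow* on $e$ otherwise. We write $[m]=\{1,\dots,m\}$.

### 1.2 Motivation

As noted in [Erl02], a star models any network in which only the access links limit the traffic. If a connection must also pass a few internal bottlenecks, the appropriate model is $k$-GCA.

When all instances are simultaneous, $k$-GCA is a packing program with at most $k+1$ nonzero entries per column, so it has an $O(k)$-approximation [BKNS10]. Ratio $O(k)$ is also easy when all capacities are equal (see Section 2.2). One might expect the same in general. Our results show that time intervals and unequal capacities together cost a further factor of order $k$.

### 1.3 Summary of Results

Table 1 lists the results. All our algorithms are deterministic, and none solves a linear program.

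*Table 1: Earlier bounds and new bounds (in bold), for arbitrary capacities.*

| Problem | Earlier ratio | New ratio | Lower bound |
|---|---|---|---|
| star | $O(\log R)$ [Erl02], 24 [AEM+04] | **14.25** | APX-hard [AEM+04], **LP gap ≥ 8** |
| star, no alternatives | 18 [AEM+04] | **11.5** | APX-hard [AEM+04] |
| $k$-GCA | – | **72k²** | **Ω(k²)** unless NP ⊆ BPP |

The $\Omega(k^2)$ bound holds for sufficiently large constant $k$ in general networks with prescribed paths. We do not claim it for trees, nor do we claim that the constants for stars are optimal.

### 1.4 Related Work

The ratios of [AEM+04] are the best earlier ones we know for stars with arbitrary capacities. Without time intervals and alternatives, the star problem is demand matching [SV07]. For that problem Parekh [Par11] obtained ratio 3, and Goemans and Pan [GP26] recently obtained $3/2+\sqrt2+\varepsilon$. We know of no earlier ratio polynomial in $k$ for $k$-GCA.

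Our algorithms use several known ideas. The backward pass followed by a greedy forward pass is the local ratio, or two-phase, method of Bar-Noy et al. [BBF+01] and Berman and DasGupta [BD00]. Counting the solutions in which a request is blocked is the argument of [Erl02]. Deciding at random whether an edge serves wide or narrow requests is also not new: compare the randomized algorithm of [AEM+04] and contention resolution for packing constraints [CVZ14]. Geometric size classes are standard for such problems [KS04].

We add two ingredients. A single backward pass is shared by all outcomes of the random choice, so that each request is judged by its own ratio of blocking cost to success probability. In addition, the random decisions of different edges are correlated through their capacities.

Our integrality gap example combines the factor-2 example for interval selection [Spi99] with acyclic digraphs whose directed cuts contain only about a quarter of the arcs; see [ABG+07] for that phenomenon. Our hardness proof starts from the $\Omega(k)$-hardness of $k$-set packing due to Lee, Svensson and Thiery [LST25], whose constant has since been sharpened [HM26]. The second factor of $k$ comes from our reduction.

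## 2 Call Admission in Star Networks

Sections 2.1 and 2.2 apply to arbitrary prescribed paths and are used again in Section 3.

### 2.1 Linear Programming Relaxation

We compare our solutions with the following relaxation, whose optimum we denote by LP:

$$
\begin{aligned}
\max\ \ &\textstyle\sum_{i\in I}p_ix_i\\
\text{s.t.}\ \ &\textstyle\sum_{i\in c}x_i\le1 &&\text{for every call } c, &&(1)\\
&\textstyle\sum_{i\in I(e,t)}b_ix_i\le B(e) &&\text{for all } e,t, &&(2)\\
&\textstyle\sum_{i\in I(e,t),\ i\text{ wide on }e}x_i\le1 &&\text{for all } e,t, &&(3)\\
&x\ge0.
\end{aligned}
$$

This is the relaxation of [Erl02] with (3) added. Two instances that are wide on an edge cannot use it simultaneously, so $\mathrm{OPT}\le\mathrm{LP}$.

### 2.2 Reserving Edges for Wide Instances

A *plan* has two parts.

- For each instance $i$, every edge of $\mathrm{path}(i)$ is declared *hard* or *soft* for $i$. The instance must be wide on its hard edges, and must satisfy $b_i<B(e)$ on its soft edges.
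- There is a random set $Z\subseteq E$ of *reserved* edges, whose possible values can be listed in polynomial time.

Reserved edges will carry only instances that are wide on them. We say that $Z$ *suits* $i$ if all hard edges of $i$ are in $Z$ and $i$ is wide on every edge of $Z\cap\mathrm{path}(i)$.

Put $\kappa(s)=1/(1-s)$, and define
$$K_i=1+\#\{\text{hard edges of } i\}+\sum_{e\text{ soft for }i}\kappa\big(b_i/B(e)\big),$$
$$K_i'=\max\big\{K_i-1,\ 1+\#\{\text{soft edges of } i\}\big\}.$$

Number the instances $1,\dots,n$ so that $t_1\le\dots\le t_n$. For $j<i$, let $a_{ij}$ be the sum of the following terms:

- 1 if $i$ and $j$ belong to the same call;
- 1 for each hard edge $e$ of $i$ such that $j\in I(e,t_i)$ and $j$ is wide on $e$;
- $b_j/(B(e)-b_i)$ for each soft edge $e$ of $i$ such that $j\in I(e,t_i)$.

Given a plan, we run the algorithm in Figure 1.

> 1. For $j=n,\dots,1$, set $\delta_j=\max\{0,\ p_j-\sum_{i>j}a_{ij}\delta_i\}$.
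> 2. For each possible value of $Z$, start with $A_Z=\emptyset$ and scan $i=1,\dots,n$. Add $i$ if $\delta_i>0$, the instance $i$ is wide on every edge of $Z\cap\mathrm{path}(i)$, and $A_Z\cup\{i\}$ is feasible.
> 3. Output the most profitable set $A_Z$.
>
> *Figure 1: The admission algorithm.*

**Lemma 1.** *For every $Z$, we have $p(A_Z)\ge\sum_{i:\,Z\text{ suits }i}\delta_i$.*

*Proof.* Each $j\in A_Z$ has $\delta_j>0$, and hence $p_j=\delta_j+\sum_{i>j}a_{ij}\delta_i$. Therefore
$$p(A_Z)=\sum_i\delta_i\Big(\mathbf 1[i\in A_Z]+\sum_{j\in A_Z,\ j<i}a_{ij}\Big).$$
It suffices to show that the inner sum is at least 1 when $\delta_i>0$, $Z$ suits $i$, and $i\notin A_Z$. Such an $i$ was rejected because adding it would have been infeasible.

If an instance of the same call had been accepted, that instance contributes 1. Otherwise some edge $e$ of $\mathrm{path}(i)$ lacked capacity. All previously accepted instances start no later than $t_i$, so their load on $e$ does not increase after $t_i$. Their load at time $t_i$ therefore exceeds $B(e)-b_i\ge0$.

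If $e$ is soft for $i$, their terms for $e$ sum to more than 1. If $e$ is hard for $i$, then $e\in Z$. At least one previously accepted instance lies in $I(e,t_i)$. It is wide on $e$ by Step 2, so it contributes 1. ∎

**Lemma 2.** *We have $\mathrm{LP}\le\sum_iK_i\delta_i$. Without alternatives, $\mathrm{LP}\le\sum_iK_i'\delta_i$.*

*Proof.* Let $x$ be feasible for the relaxation. Since $p_j\le\delta_j+\sum_{i>j}a_{ij}\delta_i$ for all $j$,
$$\sum_jp_jx_j\le\sum_i\delta_i\Big(x_i+\sum_{j<i}a_{ij}x_j\Big).$$
Consider the expression in parentheses. By (1), $x_i$ and the terms for the call of $i$ total at most 1. By (3), a hard edge contributes at most $1-x_i$. By (2), a soft edge $e$ contributes at most $(B(e)-b_ix_i)/(B(e)-b_i)$. The expression is thus at most $K_i$.

Without alternatives, it is at most
$$x_i+\sum_{e\text{ hard}}(1-x_i)+\sum_{e\text{ soft}}\frac{B(e)-b_ix_i}{B(e)-b_i}.$$
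This is affine in $x_i\in[0,1]$, and its values at 0 and 1 are the two terms defining $K_i'$. ∎

Taking expectations in Lemma 1 and applying Lemma 2 gives the criterion that we use from now on.

**Lemma 3.** *If $K_i\le\rho\Pr[Z\text{ suits }i]$ for every $i$, the algorithm obtains profit at least $\mathrm{LP}/\rho$. Without alternatives, $K_i$ may be replaced by $K_i'$.*

As an example, suppose that all capacities are equal and that paths have at most $k$ edges. Declare an edge hard exactly when the instance is wide on it. Take $Z=E$ with probability $(k+1)/(3k+2)$, and $Z=\emptyset$ otherwise. Wide instances have $K_i\le k+1$ and narrow ones have $K_i\le2k+1$, so the ratio is $3k+2$. This is the usual wide/narrow split of [BBF+01].

### 2.3 Choosing the Reserved Edges

The expensive instances in a star nearly fill one edge and take about half of the other. They need the first edge to be reserved and the second not. We therefore correlate edges negatively when their capacities differ by a factor near 2, and positively when their capacities are almost equal. Figure 2 describes the distribution, with $\beta=1.65$.

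> 1. Choose $\sigma\in[0,5)$ uniformly. Put edge $e$ in class $\lfloor\log_\beta B(e)+\sigma\rfloor$.
> 2. For each integer $g$, let the classes $5g,\dots,5g+4$ form a group.
> 3. In each group that contains an edge, choose two of the five classes uniformly. Make these choices pairwise independent.
> 4. Let $Z$ consist of the edges in the chosen classes.
>
> *Figure 2: Reserved edges in a star.*

**Lemma 4.** *The distribution can be realized so that the possible values of $Z$ can be listed in polynomial time. Every edge is reserved with probability $0.4$. If $B(e')=\beta^yB(e)$ with $y\ge0$, then*
$$\Pr[e\in Z,\ e'\notin Z]=F(y):=\begin{cases}0.288\,y,&0\le y\le1,\\ 0.3-0.012\,y,&1\le y\le5,\\ 0.24,&y\ge5.\end{cases}$$

*Proof.* Each class is chosen with probability $2/5$. The two edges share a class with probability $\max\{0,1-y\}$, and they share a group with probability $\max\{0,1-y/5\}$. The event in question has conditional probability 0 within a class, $\frac25\cdot\frac34=0.3$ for different classes of one group, and $\frac25\cdot\frac35=0.24$ for different groups. This gives $F$.

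The class of $e$ changes only when $\beta^\sigma=\beta^a/B(e)$ for an integer $a$. Thus there are at most $5|E|+1$ classifications, and they can be computed with rational arithmetic.

For a given classification, label the groups containing edges by distinct strings $w\in\{0,1\}^r$, where $r=\lceil\log_2|E|\rceil$. Identify the ten choices in a group with $\mathbb Z_{10}$. Draw $\xi_0,\dots,\xi_r\in\mathbb Z_{10}$ independently and uniformly, and give group $w$ the choice $\xi_0+\sum_l\xi_lw_l$. The difference between the choices of two groups does not involve $\xi_0$, and it contains some $\xi_l$ with coefficient $\pm1$. Hence the two choices are independent and uniform. There are only $10^{r+1}$ seeds. ∎

An instance with a one-edge path is given a second, private edge of the same capacity. This changes neither the feasible sets nor the relaxation. Now let $i$ use edges $e,e'$ with $B(e)\le B(e')$, and put
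$$s=b_i/B(e),\qquad s'=b_i/B(e'),\qquad y=\log_\beta(s/s').$$
Let $\theta=9/11$ in general, and $\theta=0.79$ for inputs without alternatives. The following table specifies the hard edges. The probabilities follow from Lemma 4.

| Case | Condition | Hard edges | $Z$ suits $i$ iff | Probability |
|---|---|---|---|---|
| 1 | $s\le\frac12$ | none | $e,e'\notin Z$ | $0.6-F(y)$ |
| 2 | $s'\le\frac12<s\le\theta$ | none | $e'\notin Z$ | $0.6$ |
| 3 | $s'\le\frac12$, $s>\theta$ | $e$ | $e\in Z$, $e'\notin Z$ | $F(y)$ |
| 4 | $\frac12<s'\le0.72$ | $e$ | $e\in Z$ | $0.4$ |
| 5 | $s'>0.72$ | $e,e'$ | $e,e'\in Z$ | $0.4-F(y)$ |

**Lemma 5.** *Let $P_i=\Pr[Z\text{ suits }i]$. If $\theta=9/11$, then $K_i\le14.25\,P_i$. If $\theta=0.79$, then $K_i'\le11.5\,P_i$.*

*Proof.* **Case 1.** Here $K_i\le f(y):=3+\kappa(\beta^{-y}/2)$. The function $f$ is decreasing and convex, because $\kappa(\beta^{-y}/2)=\sum_{l\ge0}2^{-l}\beta^{-ly}$. The probability $P_i$ is affine in $y$ on $[0,1]$ and has its minimum $0.312$ at $y=1$. It therefore suffices to check $f\le14.25P_i$ and $f-1\le11.5P_i$ at $y=0$ and $y=1$.

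At $y=0$ we have $f=5$ and $P_i=0.6$, and both inequalities hold. At $y=1$ we have $f=3+33/23<4.435$, while $14.25\cdot0.312=4.446$ and $11.5\cdot0.312=3.588$. The second term in $K_i'$ equals 3, which is also below $3.588$.

**Case 2.** For $\theta=9/11$, we have $K_i\le1+5.5+2=8.5<14.25\cdot0.6$. For $\theta=0.79$, we have $K_i'\le1/0.21+2<6.8<11.5\cdot0.6$.

**Case 3.** Here $K_i=2+\kappa(s')$ and $K_i'=K_i-1$. Moreover, $s'\le\min\{1/2,\beta^{-y}\}$ and $y>\log_\beta(2\theta)$. The last bound gives $y>0.98$ for $\theta=9/11$, and $y>0.91$ for $\theta=0.79$. We obtain:

| Range of $y$ | $K_i\le$ | $P_i\ge$ | $K_i/P_i\le$ | $K_i'/P_i\le$ |
|---|---|---|---|---|
| $[0.91,0.98]$ | 4 | 0.262 | not needed | 11.46 |
| $[0.98,1.5]$ | 4 | 0.282 | 14.19 | 10.64 |
| $[1.5,2]$ | 3.9 | 0.276 | 14.14 | 10.51 |
| $[2,3]$ | 3.6 | 0.264 | 13.64 | 9.85 |
| $[3,\infty)$ | 3.3 | 0.24 | 13.75 | 9.59 |

**Case 4.** We have $K_i\le2+25/7<5.58$ and $K_i'=K_i-1<4.58$. The required bounds are $14.25\cdot0.4=5.7$ and $11.5\cdot0.4=4.6$.

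**Case 5.** Here $y<\log_\beta(1/0.72)<0.657$, so $P_i>0.4-0.288\cdot0.657>0.2107$. Hence $K_i=3<14.25P_i$ and $K_i'=2<11.5P_i$. ∎

Lemmas 3, 4 and 5 give our result for stars.

**Theorem 1.** *GCA in stars with arbitrary edge capacities has a deterministic 14.25-approximation algorithm. Without alternatives, it has a deterministic 11.5-approximation algorithm. Both guarantees hold relative to LP.*

### 2.4 A Limit of the Relaxation

We now show that, with alternatives, no guarantee relative to LP can be better than 8.

Fix an integer $D\ge2$, and let $J=D^2$ and $L=2^J$. The edges of the star belong to levels $0,\dots,L-1$. For each level $\ell$, consider the following experiment. Choose a bit position $j\in\{0,\dots,J-1\}$ uniformly. If bit $j$ of $\ell$ is 1, return $\bot$. Otherwise, choose a uniform level $h$ among those that have bit $j$ equal to 1 and agree with $\ell$ in all higher bits, and return a uniform edge of level $h$.

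Let $w_{\ell h}$ be the probability of choosing $h$. Then $w_{\ell h}\le1/J$, and $w_{\ell h}=0$ unless $h>\ell$.

Working from the top level down, choose an integer $N_\ell\ge1$ and a map $\pi_\ell$ on $\mathbb Z_{N_\ell}$ whose value at a uniform argument is distributed as in this experiment. Level $\ell$ has $N_\ell$ edges, indexed by $\mathbb Z_{N_\ell}$. Each has capacity $\Lambda^\ell$, where $\Lambda$ is $D$ times the number of instances defined below.

The time steps are the sequences $\omega=(z_0,a_0,\dots,z_{L-1},a_{L-1})$ with $z_\ell\in\mathbb Z_{N_\ell}$ and $a_\ell\in[D]$, in lexicographic order. An *$\ell$-slot* is an interval obtained by fixing all coordinates up to and including $z_\ell$. The value of $a_\ell$ divides it into $D$ equal parts.

For each $\ell$-slot and each level-$\ell$ edge $u$ with $v=\pi_\ell(u+z_\ell)\ne\bot$, create a *pair* of calls on the edges $u,v$. One call has a single instance, lasting for the whole slot. The other has $D$ alternatives, one for each part. All these instances have bandwidth $\Lambda^\ell$ and are said to have level $\ell$. Their common profit, called the *weight* of the pair, is $1/N_\ell$ times the fraction of all time steps that lie in the slot. The pairs have total weight $W=L/2$.

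**Lemma 6.** *For this input,*
$$\mathrm{LP}\ge2(1-1/D)^2\,W\qquad\text{and}\qquad\mathrm{OPT}\le\Big(\tfrac14(1+1/D)^2+\tfrac2D\Big)W.$$

*Proof.* Give each long instance the value $(1-1/D)^2$ and each short instance the value $(1-1/D)/D$. On an edge of level $\ell$, the active level-$\ell$ instances have total value at most $1-1/D$. Instances of lower levels are narrow there, and together use at most a $1/D$ fraction of the capacity. This solution is feasible and proves the first bound.

Now fix a feasible set. It contains at most one instance of each pair; call the pair *served* if it contains one. A served pair of level $\ell$ is *old* if its edge $v$ is used during its slot by an accepted instance of level below $\ell$. Such an instance is active throughout the slot. The other served pairs are *new*.

*Old pairs.* Let $\varphi_h(\omega)$ be the fraction of level-$h$ edges used at time $\omega$ by accepted instances of levels below $h$. Fix the coordinates preceding $z_\ell$. They determine which instances of levels below $\ell$ are active. For uniform $u$ and $z_\ell$, the values $u$ and $\pi_\ell(u+z_\ell)$ are independent. An old pair needs $u$ to be unused, and $v$ to be used, by accepted instances of levels below $\ell$. So the old pairs have total weight at most
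$$\mathbb E_\omega\sum_{\ell,h}w_{\ell h}(1-\varphi_\ell)\varphi_h.$$

Fix $\omega$. Choose $j$ uniformly, and then choose a uniform aligned block of $2^{j+1}$ levels. Let $\varphi^-$ and $\varphi^+$ be the averages of $\varphi$ on its lower and upper halves, and put $\Delta=\varphi^+-\varphi^-$. The sum above equals
$$W\,\mathbb E[(1-\varphi^-)\varphi^+]\le\tfrac W4\,\mathbb E(1+\Delta)^2.$$
Splitting a block into its halves increases the mean square of the block averages by $\Delta^2/4$. Summing over the $J$ scales shows that $J\,\mathbb E\Delta^2/4$ is the variance of $\varphi_h$ for a uniform level $h$. This variance is at most $1/4$. Hence $\mathbb E\Delta^2\le1/D^2$, and the old pairs have weight at most $\frac W4(1+1/D)^2$.

*New pairs.* For a new pair of level $\ell$, the lowest level using $v$ is $\ell$ during at least a $1/D$ fraction of the slot. Let $\eta_{\ell h}(\omega)$ be the fraction of level-$h$ edges whose lowest using level at time $\omega$ is $\ell$. Then $\sum_\ell\eta_{\ell h}\le1$. For fixed $\omega$ and uniform $u$, the value $\pi_\ell(u+z_\ell)$ is distributed as in the experiment. Hence the new pairs have weight at most
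$$D\,\mathbb E_\omega\sum_{\ell,h}w_{\ell h}\eta_{\ell h}\le DL/J=2W/D.\qquad∎$$

Letting $D$ grow gives the following bound.

**Theorem 2.** *For GCA with alternatives in stars, the relaxation (1)–(3) has integrality gap at least 8. The same holds for the weaker relaxation of [Erl02].*

## 3 Networks with Short Paths

### 3.1 The Algorithm

If edges were reserved independently, an instance could be suited with probability exponentially small in $k$. However, all edges on which an instance is wide have similar capacities. We can therefore reserve its hard edges with one random decision.

Define the *rank* of a number $b>0$ as $\lfloor\log_{1.4}b\rfloor$, and the rank of an edge as that of its capacity. Suppose that $b_i$ has rank $j$. All edges of $\mathrm{path}(i)$ then have rank at least $j$. Declare those of rank $j$ or $j+1$ hard, and the others soft.

A hard edge has capacity less than $1.4^2b_i<2b_i$, so $i$ is wide on it. A soft edge has capacity greater than $1.4b_i$, so it contributes less than $3.5$ to $K_i$. Thus $K_i\le1+3.5k\le4.5k$.

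Consider the ranks of all bandwidths, together with the integers $h$ and $h-1$ for every edge rank $h$. Label these integers by distinct elements of $\mathbb Z_P$, for a prime $P\ge4k$ of polynomial size. Choose $\xi_0,\xi_1\in\mathbb Z_P$ independently and uniformly. *Mark* the integer with label $z$ if $(\xi_0+\xi_1z)\bmod P<\lfloor P/(4k)\rfloor$.

The marks are pairwise independent and have a common probability $q\in[1/(8k),1/(4k)]$. Reserve an edge of rank $h$ if $h$ or $h-1$ is marked. There are at most $P^2$ possible sets $Z$.

**Lemma 7.** *For every instance $i$, we have $\Pr[Z\text{ suits }i]\ge1/(16k)$.*

*Proof.* Let $j$ be the rank of $b_i$. If $j$ is marked, all hard edges of $i$ are reserved. The soft edges are controlled by at most $2k$ integers, all greater than $j$. If none of these is marked, no soft edge is reserved. By pairwise independence and the union bound, both conditions hold with probability at least $q-2kq^2\ge q/2$. ∎

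Lemma 3 now applies with $\rho=4.5k\cdot16k$.

**Theorem 3.** *There is a deterministic $72k^2$-approximation algorithm for $k$-GCA with arbitrary capacities. Its running time is polynomial even when $k$ is part of the input.*

### 3.2 A Matching Lower Bound

For a set family $\mathcal S$, let $\nu(\mathcal S)$ be the largest number of pairwise disjoint members. We use two known results.

**Fact A** [Fei98]. There are a constant $\gamma\in(0,1)$ and a polynomial-time reduction from SAT to 3-CNF formulas $\Phi$ with the following properties. Every clause has three distinct variables, and every variable occurs in exactly five clauses. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses.

**Fact B** [LST25, Theorems 3.1 and 4.1–4.3 of the arXiv version]. There is a constant $c>0$ such that, for every sufficiently large constant $m$, a randomized polynomial-time reduction maps a SAT input to a family $\mathcal S$ of nonempty sets of size at most $m$ and a number $\nu^*>0$. With probability at least $2/3$, we have $\nu(\mathcal S)\ge\nu^*$ if the input is satisfiable, and $\nu(\mathcal S)\le\nu^*/(cm)$ if it is not.

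We combine $\Phi$ and $\mathcal S$ into an input with $m$ levels. A satisfying assignment lets every level earn $\nu=\nu(\mathcal S)$. If $\Phi$ is far from satisfiable, the levels obstruct one another and earn only $O(\nu)$ in total.

Let $X$ and $\Gamma$ be the sets of variables and clauses of $\Phi$, and let $U$ be the ground set of $\mathcal S$. The union of a maximal disjoint subfamily has at most $m\nu$ elements and meets every member of $\mathcal S$. We can therefore efficiently partition $\mathcal S$ into nonempty parts $\mathcal S_1,\dots,\mathcal S_g$, with $g\le m\nu$, such that the sets in each part have a common element.

**Edges.** For $\ell=m,\dots,1$, define
$$Q_\ell=Y_{\ell+1}\times\dots\times Y_m,\qquad M_\ell=g|Q_\ell|,\qquad Y_\ell=[m]\times\mathbb Z_{M_\ell}\times X.$$
Here $Q_m$ consists of the empty tuple. We regard $(f,z,x)\in Y_\ell$ as the variable $x$ in *copy $(f,z)$* of $\Phi$ at level $\ell$.

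Level $\ell$ has two *literal edges* for every variable in $Y_\ell$, one for each sign. It also has an *element edge* $(q,u)$ for every $q\in Q_\ell$ and $u\in U$. All these edges have capacity $\Lambda^\ell$, where $\Lambda$ is the number of calls defined below.

The edges introduced so far are pairwise vertex-disjoint. Join all other pairs of their endpoints by *connectors* of capacity $\Lambda^{m+1}$.

**Time.** Let $\Omega_\ell=(\mathbb Z_{M_\ell}\times\Gamma)^m$. The time steps are the tuples $\omega\in\Omega_1\times\dots\times\Omega_m$, in lexicographic order. An *$\ell$-slot* is now an interval obtained by fixing $\omega_1,\dots,\omega_\ell$.

**Calls.** Number the pairs $(q,a)\in Q_\ell\times[g]$ by the elements $\mu\in\mathbb Z_{M_\ell}$. For each $\ell$-slot and each such pair, there is one call of level $\ell$. Its instances last for the whole slot and have bandwidth $\Lambda^\ell$. Their profit is $1/|Q_\ell|$ times the fraction of all time steps that lie in the slot.

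Write $\omega_\ell=((z_1,C_1),\dots,(z_m,C_m))$ and $q=(q_{\ell+1},\dots,q_m)$. The call has one instance for every combination of the following choices.

1. Choose $S\in\mathcal S_a$, and use the level-$\ell$ element edges $(q,u)$ for $u\in S$.
2. For each $f\in[m]$, choose a literal of $C_f$, and use its edge in copy $(f,\mu+z_f)$ at level $\ell$.
3. For each $h>\ell$, use one of the two literal edges of the variable $q_h\in Y_h$.

These are at most $3m$ distinct edges. Connectors join them into a simple path with fewer than $6m$ edges, which is the prescribed path of the instance. Connectors are never overloaded by a set with at most one instance per call. For fixed $m$, the construction has polynomial size.

For a feasible set, let $\alpha_\ell(\omega)$ be the number of accepted level-$\ell$ calls active at time $\omega$, divided by $|Q_\ell|$. The profit of the set is $\sum_\ell\mathbb E_\omega\alpha_\ell(\omega)$, where $\omega$ is uniform.

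**Lemma 8.** *If $\Phi$ is satisfiable, then $\mathrm{OPT}\ge m\nu$.*

*Proof.* Fix a satisfying assignment and $\nu$ pairwise disjoint sets. These sets lie in different parts $\mathcal S_a$. In every slot and for every $q$, accept the corresponding $\nu$ calls. Use the fixed sets in choice 1, true literals in choice 2, and false literals in choice 3.

An element edge carries at most one instance at a time. So does the edge of a true literal, because simultaneous calls of one level have different numbers $\mu$ and hence use different copies. The edge of a false literal at level $h$ carries only instances of lower levels, whose total bandwidth is at most $\Lambda\cdot\Lambda^{h-1}$. The solution is therefore feasible, and $\alpha_\ell(\omega)=\nu$ for all $\ell$ and $\omega$. ∎

**Lemma 9.** *If every assignment violates at least a $\gamma$ fraction of the clauses of $\Phi$, then*
$$\mathrm{OPT}\le\big(6/\gamma+m^2e^{-\gamma m/2}\big)\,\nu.$$

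*Proof.* Fix a feasible set. A literal edge of level $h$ is *spoiled* at time $\omega$ if an accepted instance of a lower level uses it then. No level-$h$ instance can use a spoiled edge, since it would need the entire capacity.

A variable in $Y_h$ is *intact* if neither of its edges is spoiled. Let $\psi_h(\omega)$ be the fraction of intact variables in $Y_h$. The spoiled edges of level $h$, and hence $\psi_h$, depend only on $\omega_1,\dots,\omega_{h-1}$. Call level $h$ *open* at time $\omega$ if $\psi_h(\omega)\ge\gamma/6$, and *closed* otherwise.

*Open levels.* Fix $\omega$. If an accepted level-$\ell$ call with tuple $q$ is active, then none of the variables $q_h$ is intact. For each $q$, the element edges allow at most $\nu$ active calls. Thus
$$\alpha_\ell(\omega)\le\nu\prod_{h>\ell}\big(1-\psi_h(\omega)\big).$$
An open level with $r$ open levels above it contributes at most $\nu(1-\gamma/6)^r$. The open levels together contribute at most $6\nu/\gamma$ at each time.

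*Closed levels.* Fix $\omega_1,\dots,\omega_{\ell-1}$ such that level $\ell$ is closed. Consider a copy of $\Phi$ at this level in which a fraction $\psi$ of the variables is intact. Whenever a variable has exactly one unspoiled literal, set that literal to true. Assign the other variables arbitrarily.

A clause with an unspoiled literal is either satisfied by this assignment or contains an intact variable. All variables occur equally often, so at most a $3\psi$ fraction of the clauses contains an intact variable. Hence at most a $1-\gamma+3\psi$ fraction of the clauses has an unspoiled literal.

Let $\psi^{(f)}$ be the fraction of intact variables in the copies with first index $f$. These $m$ numbers have average $\psi_\ell<\gamma/6$. Fix $\mu$ and choose $\omega_\ell$ uniformly. The pairs $(\mu+z_f,C_f)$ are independent and uniform. The call numbered $\mu$ can be accepted only if each of its $m$ clauses has an unspoiled literal. By the arithmetic–geometric mean inequality, this has probability at most
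$$\prod_{f=1}^m\big(1-\gamma+3\psi^{(f)}\big)\le(1-\gamma+3\psi_\ell)^m\le e^{-\gamma m/2}.$$
There are $g|Q_\ell|$ values of $\mu$, so the conditional expectation of $\alpha_\ell$ is at most $ge^{-\gamma m/2}\le m\nu e^{-\gamma m/2}$. Summing over the $m$ levels completes the proof. ∎

Now take $m=\lfloor k/6\rfloor$, with $k$ large enough that Fact B applies and $m^2e^{-\gamma m/2}\le1$. Apply Facts A and B to the same SAT input, and build the $k$-GCA input above. With probability at least $2/3$, its optimum is at least $m\nu^*$ in the satisfiable case, and at most $7\nu^*/(\gamma cm)$ in the unsatisfiable case. An approximation ratio below $\gamma cm^2/7$ would distinguish the two cases.

Finally, all instances of one call fill a common element edge during the same slot. Turning each instance into a separate call, with all capacities and bandwidths unchanged, therefore leaves the feasible sets the same. We have proved the following theorem.

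**Theorem 4.** *There is a constant $c'>0$ such that, for every sufficiently large constant $k$, $k$-GCA has no $c'k^2$-approximation algorithm unless NP ⊆ BPP. This holds even without alternatives.*

## 4 Conclusion

We have lowered the approximation ratio for GCA in stars with arbitrary capacities from 24 to 14.25, and from 18 to 11.5 without alternatives. For prescribed paths of at most $k$ edges, the best polynomial-time ratio is $\Theta(k^2)$ unless NP ⊆ BPP.

Two questions remain open. For stars with alternatives, the integrality gap of (1)–(3) lies between 8 and 14.25, and we do not know its value. Also, the reduction in Section 3.2 relies on paths that can combine edges freely, so trees of diameter $k$ may admit a ratio well below $k^2$.
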